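# On the edge eigenvectors of sparse Gaussian random geometric graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scaled random-walk Laplacian of a random geometric graph on $n$ Gaussian samples in a fixed dimension $d\ge3$, with radius $r=n^{-a}$ and $0<a<1/d$. The kernel is a nonincreasing polynomial in the squared Euclidean distance that vanishes to order $\kappa\geq 1$ at the edge of its support. The Epanechnikov kernel is an example. We prove that, with high probability, *every* eigenvector with eigenvalue in a fixed compact subset of $(0,\infty)$ has an entry that exceeds all of its entries in the bulk of the sample by a factor of at least $r^{-(d-2/\kappa)+o(1)}$. Consequently, if $a>1/(2d-4/\kappa)$, all these eigenvectors are asymptotically orthogonal to the Hermite eigenfunctions of the limit operator. For $d>4+4/\kappa$, this covers the usual radius $n^{-1/(d+4)}$ and part of the range that Ding and Hu consider for kernels bounded below. The proof combines a resonance count, a multiscale elimination and an observability inequality.

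## 1. Introduction

Laplacian eigenmaps and diffusion maps represent a point cloud by a few eigenvectors of a random geometric graph (RGG). They are justified by the convergence of these eigenvectors to eigenfunctions of a differential operator. We ask how large the radius must be for this convergence to be possible when the data are Gaussian.

Let $\mathbf x_1,\dots,\mathbf x_n$ be independent with law $\mathcal N_d(0,\Sigma)$, where $\Sigma$ is fixed and positive definite, and let $\varrho$ be their density. Given a radius $r=r_n$ and a kernel $h$ supported on $[0,1]$, set
$$\mathbf K(i,j)=h(|\mathbf x_i-\mathbf x_j|/r),\qquad \mathbf L=\frac{2m_0}{m_2r^2}(\mathbf I-\mathbf D^{-1}\mathbf K).$$
Here $\mathbf D$ is the diagonal matrix of row sums of $\mathbf K$, and $m_l=\int|z_1|^lh(|z|)\,dz$. The continuum limit of $\mathbf L$ is
$$\Delta_\varrho f=-\varrho^{-2}\operatorname{div}(\varrho^2\nabla f),$$
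whose eigenfunctions are Hermite polynomials.

### 1.1. Some related results and open questions

For a regular positive density on a compact manifold of dimension $d\ge3$, eigenvalues and eigenvectors converge whenever $(\log n/n)^{1/d}\ll r\ll1$ [10]. That theory allows kernels that vanish at the edge of their support. Improved rates were obtained in [3] and, recently, by Divol [8], whose bounds are balanced at $r\asymp n^{-1/(d+4)}$. These results need every ball of radius $r$ to contain at least of order $\log n$ samples.

Ding and Hu [7] treat Gaussian samples and kernels bounded below on $[0,1]$. Their Theorem 2.2 states that the first eigenvalues of $\mathbf L$ above a small threshold converge to the nonzero eigenvalues of $\Delta_\varrho$ when
$$n^{-1/(d+4)+\epsilon}\ll r\ll n^{-\epsilon}.\tag{1.1}$$
Their Remark 2.3 discusses relaxing the assumptions. They expect that (1.1) can be widened, but doubt that the compact threshold can be reached.

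Some difficulties caused by the tail are known. The graph is disconnected at all these radii [6]. Berry and Harlim [2] show that pointwise error bounds blow up where the density vanishes, and they observe poor approximations of Hermite functions numerically. For the unnormalized Laplacian at a fixed bandwidth, eigenvectors can degenerate to point masses [16]. None of this excludes that the tail merely adds irrelevant eigenpairs, while the Hermite eigenvectors survive elsewhere in the list.

### 1.2. Our contributions and novelties

We exclude this possibility for $d\geq3$ and polynomial kernels vanishing to order $\kappa$ at the edge, when $r=n^{-a}$ and $1/(2d-4/\kappa)<a<1/d$. These kernels meet the conditions of [7] except that $h(1)=0$. For $\kappa d>4$, the compact threshold therefore fails for eigenvectors by a power of $n$. For $d>4+4/\kappa$, even (1.1) is not enough. Selecting the eigenpair differently does not help, and neither does passing to the giant component. We know of no earlier lower bound that applies to all eigenvectors in this setting.

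The mechanism is resonance. A tail vertex attached by one edge of weight about $r^2$ has its own eigenvalue of order one. There are so many such vertices that every eigenvalue nearly coincides with one of theirs.

Hybridization through resonances was studied on the complete graph in [1]. Our resonance count adapts ideas of Wegner [17], Klopp [13] and Combes, Germinet and Klein [5]. The elimination is in the tradition of Fröhlich and Spencer [9] and of the Schur complement scheme in [11]. Step two in Section 4.1 is a version of the "crushed ice" effect [15]. In our model the only randomness is in the sample positions, and moving a point is not a monotone perturbation.

Section 2 contains the results and the strategy. Section 3 describes the graph locally, and Section 4 proves the results. Standard tools and two deferred proofs are in the appendices.

**Conventions.** Constants $c,C>0$ may depend on all fixed parameters. We write $U\prec V$, or $V\succ U$, if $U\le C(\log n)^CV$. An event holds *with very high probability* (w.v.h.p.) if, for every $A$, it fails with probability $O(n^{-A})$ when its constants are chosen suitably. We write $\langle x\rangle=1+|x|$. The norms $\|\cdot\|_p$ and $\|\cdot\|_{p,\Omega}$ are unweighted $\ell^p$ norms, the latter over the vertices in $\Omega$. We take $n$ large and ignore the rounding of side lengths.

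## 2. Main results and proof strategy

### 2.1. Main results

Fix $d\ge3$ and $c_0>0$. We assume throughout that
$$n^{-1/d+c_0}\le r\le n^{-c_0},\qquad h(t)=p(t^2)\mathbf 1_{[0,1]}(t),\tag{2.1}$$
where $p$ is a polynomial that is nonincreasing on $[0,1]$, has $p(0)=1$, and has a zero of order $\kappa\ge1$ at $1$. The basic examples are $h(t)=(1-t^2)_+^\kappa$. Define the bulk by
$$\mathcal I=\{i:\ nr^d\varrho(\mathbf x_i)\ge\log^3n\}.$$

**Theorem 2.1.** *Assume (2.1), and fix $0<\mu_-<\mu_+<\infty$ and $\tau>0$. With very high probability, every eigenvector $u$ of $\mathbf L$ with eigenvalue in $[\mu_-,\mu_+]$ satisfies*
$$\max_{i\in\mathcal I}|u_i|\le r^{\,d-2/\kappa-\tau}\max_{1\le i\le n}|u_i|.$$

We identify a function $\phi$ with the vector $(\phi(\mathbf x_i))_i$. Let $\cos(u,\phi)$ be the cosine of the Euclidean angle between $u$ and $\phi$. Let $\cos_{\mathbf D}$ be its analogue for the inner product $u^\top\mathbf Dv$, in which $\mathbf L$ is self-adjoint.

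**Corollary 2.2.** *In the setting of Theorem 2.1, let $r=n^{-a}$ with $0<a<1/d$, and fix a polynomial $\phi\not\equiv0$. With probability $1-o(1)$, every eigenvector $u$ with eigenvalue in $[\mu_-,\mu_+]$ satisfies*
$$\cos^2(u,\phi)\le n^\tau\Big(nr^{2d-4/\kappa}+\frac1{nr^d}\Big),\qquad
\cos_{\mathbf D}^2(u,\phi)\le n^\tau\Big(n^2r^{3d-4/\kappa}+\frac1{(nr^d)^2}\Big).\tag{2.2}$$
*Thus the first cosine tends to zero if $a>1/(2d-4/\kappa)$, and the second does if $a>2/(3d-4/\kappa)$.*

*Suppose in addition that $\Delta_\varrho\phi=\mu\phi$ with $\mu>0$, and that $2/(3d-4/\kappa)<a<1/(d+2)$. Then, in probability,*
$$\frac{\|(\mathbf L-\mu)\phi\|_{\mathbf D}}{\|\phi\|_{\mathbf D}}\to0
\qquad\text{and yet}\qquad
\sup_u|\cos_{\mathbf D}(u,\phi)|\to0,\tag{2.3}$$
*where the supremum is over all eigenvectors of $\mathbf L$.*

**Example 2.3.** For the Epanechnikov kernel, Euclidean convergence of eigenpairs with nonzero limit eigenvalue fails at $r=n^{-1/(d+4)}$ for all $d\ge9$. For $d=10$, it fails at $r=n^{-1/15}$, which satisfies (1.1). For $\kappa\ge5$, it fails on part of (1.1) for all $d\ge5$. For $\kappa=2$ and $d=3$, it fails when $1/4<a<1/3$.

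**Remark 2.4.** An eigenvector of a connected component extends by zero, so Theorem 2.1 also applies to the giant component. We do not prove that the exponents are optimal. We make no claim about an eigenvector that has been restricted to $\mathcal I$ and then renormalized. Our results do not cover kernels bounded below, and they neither use nor contradict the theorem of [7].

### 2.2. Proof strategy

Let $u$ be an eigenvector, and call a quantity small if it is at most about $r^{d-2/\kappa}\|u\|_\infty$. We use the shell in which the mean degree is a small multiple of $\log n$. The graph there is well connected apart from bounded holes, but it still has many pendant vertices. Nothing needs to be known about $u$ beyond this shell except its maximum.

First, we bound $u$ pointwise by its local mean, apart from spikes of small total mass (Proposition 4.1). Second, we find many boxes containing a pendant vertex tuned to the eigenvalue. Each forces a local average of $u$ to be small (Proposition 4.2). Energy estimates then make $u$ small on a whole shell. Third, a solution that is small on such a shell must be small inside it (Proposition 4.3). This is a stable form of the fact that Hermite polynomials do not vanish at infinity.

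## 3. Local structure of the graph

Put $N=1/r$ and dilate the sample by $N$. Replace it by a Poisson process $X$ of intensity $\nu(x)=nr^d\varrho(x/N)$. Since $\mathbb P(|X|=n)\ge cn^{-1/2}$, statements that hold w.v.h.p. transfer to the original sample.

Let $w_{xy}=h(|x-y|)$ and $D_x=\sum_yw_{xy}\ge1$. Define
$$(Hf)_x=\sum_yw_{xy}(f_x-f_y),\qquad \mathcal E(f,g)=\langle Hf,g\rangle,\qquad M=H-\theta D.$$
The equation $\mathbf Lu=\mu u$ becomes $Mu=0$ with $\theta=\mu m_2/(2m_0N^2)$. Call $\theta$ *admissible* if $\mu\in[\mu_-,\mu_+]$. We write $\mathcal E(f)=\mathcal E(f,f)$, and $\mathcal E_A(f)$ for the contribution of edges with an endpoint in $A$.

Fix $0<\epsilon\le1/(10d\kappa)$ and set
$$\delta=N^{-\epsilon},\quad \ell=\delta N,\quad b=\delta^{-1/(10d)},\quad q=N^{-2/\kappa},\quad \eta_*=\frac1{q\ell^d},\quad R=\sqrt{\log n}.$$
Then $\theta\ell^2\asymp\delta^2$, $\sqrt q\le\delta^{10d}$ and $1/n\le\eta_*\le\delta$.

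Let $\Lambda=\epsilon_0\log n$, where the small constant $\epsilon_0=\epsilon_0(d,c_0,\epsilon)$ is chosen in Section 4.3. Put $W_s=\{\nu\ge s\Lambda\}$. On $W_{1/4}$ we have $|\nabla\log\nu|\le CR/N$. In particular, distinct fixed levels $\partial W_s$ are at distance at least $cN/R$.

A *box* $\Omega$ is a cube of side $\ell$ centered in $\mathbb Z^d\cap W_1$, and $t\Omega$ is its concentric dilate. It is *thin* if $\nu\le\log^2n$ at its center, and *thick* otherwise. On a box, $\nu$ is constant up to a factor $1+o(1)$.

Tile $\mathbb R^d$ by *cells* of side $1/\lceil4\sqrt d\rceil$. Vertices in equal or face-adjacent cells are joined with weight at least $h(1/2)>0$. A cell meeting $W_{1/4}$ is *bad* if it contains less than half its expected number of vertices. All other cells are *good*.

**Lemma 3.1.** *The following hold w.v.h.p.*

*(a) There are at most $2n$ vertices, all within $CNR$ of the origin. Each cell contains at most $C(\nu+\log n)$ of them.*

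*(b) Each ball of radius $N^c$ meets at most $C$ bad cells. There are no bad cells where $\nu\ge\frac12\log^2n$.*

*(c) For each thin box $\Omega$, the number of edges meeting $2\Omega$ with weight in $(0,1/N)$ is $\prec\sqrt q\,\ell^d$.*

*Proof.* Part (a) follows from Gaussian and Poisson tail bounds. Cells are bad independently, each with probability at most $e^{-c\nu}\le n^{-c}$, so a union bound gives (b). An edge in (c) has length within $C\sqrt q$ of $1$, so the mean count per cell is $\prec\sqrt q$. Truncate these counts using (a), and apply (A3) of Appendix A. ∎

We work on this event. Enclose each bad cell in a cube with margin $3$. Whenever two of the resulting rectangles are within distance $10$, replace them by the smallest rectangle containing both. By (b), this ends with separated rectangles of bounded diameter, which we call *patches*.

A good cell is a *core cell* if a path of face-adjacent good cells joins it to a cell outside all patches. Vertices in core cells are *core vertices*. The other vertices of a patch form its *hole*. The outer layer of a patch, of thickness $3$, consists of core cells. Hence every edge touching a hole lies in its patch, and the core cells of a patch are connected within it. A patch contains $\prec1$ vertices.

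For a function $f$ on $X$, let $\bar f$ be constant on each cell and equal to the mean of $f$ on a nearest core cell. Let $\Gamma_z^2$ be the energy of $f$ on the edges between core vertices within distance $C$ of the cell $z$. Nearby core cells are joined by bounded chains of core cells. So, in $W_{1/2}$, Cauchy–Schwarz gives
$$\nu\sum_{x\in z,\ \mathrm{core}}(f_x-\bar f_z)^2+\nu^2\max_{\operatorname{dist}(z,z')\le1}(\bar f_z-\bar f_{z'})^2\le C\Gamma_z^2.\tag{3.1}$$
If $Q$ is a cube of side $s\in[C,b^2\ell]$ and $\bar f_Q$ is the mean of $\bar f$ on it, the lattice Poincaré inequality yields
$$\int_Q(\bar f-\bar f_Q)^2\le Cs^2\nu^{-2}\mathcal E_{2Q}(f).\tag{3.2}$$
Only edges between core vertices are needed on the right.

The *pruned graph* is obtained by deleting all connected components that lie inside a hole. On the pruned graph, for every box,
$$\sum_{x\in\Omega}\nu^{-1}(f_x-\bar f(x))^2\prec N\nu^{-2}\mathcal E_{2\Omega}(f)+\sqrt q\,\ell^d\|f\|_\infty^2.\tag{3.3}$$
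Indeed, in a patch without an edge as in Lemma 3.1(c), each remaining hole vertex reaches the core along $\prec1$ edges of weight at least $1/N$. The other patches give the last term.

For a thin box, define the following matrices indexed by its vertices:
$$G=\big((H+\theta D)|_\Omega\big)^{-1},\qquad S=I-2\theta GD=G\,M|_\Omega.$$
The matrix $G$ is symmetric and entrywise nonnegative, and its row sums are at most $1/\theta$. The next two lemmas are proved in Appendix B.

**Lemma 3.2.** *On the event of Lemma 3.1, the following hold for every admissible $\theta$.*

*(a) In a thin box, $G(x,y)\prec\langle x-y\rangle^{2-d}$ unless $x$ and $y$ lie in the same hole.*

*(b) In a thin box, every function $u$ on $X$ satisfies, at each vertex $x\in\frac34\Omega$,*
$$|(Su)_x|\prec\ell^{-d}\|u\|_{1,\Omega}+\theta^{-1}\|Mu\|_{\infty,\Omega}+n^{-10}\|u\|_\infty.$$
*At core vertices, $\theta^{-1}$ can be replaced by $\ell^2$.*

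*(c) In a thick box, if $Mu=0$, then $|u_x|\prec\nu^{-1}\ell^{-d}\|u\|_{1,\Omega}+n^{-10}\|u\|_\infty$ on $\frac12\Omega$.*

**Lemma 3.3.** *Fix an admissible $\theta$ and a thin box. With very high probability, $S$ is invertible and the following holds for all $x_0\in\Omega$, $1\le s\le C\ell$ and $n^{-2}\le\eta\le b^{-1/2}$. With the diagonal weight $\omega_x=(1+|x-x_0|/s)^{2-d}$,*
$$\#\{\text{singular values of }\omega^{1/2}S^{-1}\omega^{1/2}\text{ that are at least }1/\eta\}\prec1+q\eta\ell^2s^{d-2}.$$

## 4. Proof of main results

We first deduce the corollary from the theorem.

**Proof of Corollary 2.2.** With probability $1-o(1)$, we have $\max_i|\phi(\mathbf x_i)|\prec1$, $\|\phi\|_2^2\ge cn$ and $\|\phi\|_{\mathbf D}^2\ge cn^2r^d$. Also, $\mathbf D(i,i)\asymp\nu_i:=nr^d\varrho(\mathbf x_i)$ on $\mathcal I$. The complement of $\mathcal I$ has $\prec r^{-d}$ points, each of degree $\prec1$.

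Split each inner product over $\mathcal I$ and its complement. On $\mathcal I$, use Theorem 2.1 and $\|u\|_\infty\le\|u\|_2\le\|u\|_{\mathbf D}$. On the complement, use Cauchy–Schwarz. For any $\tau'>0$, this gives
$$|\cos(u,\phi)|\prec n^{1/2}r^{d-2/\kappa-\tau'}+(nr^d)^{-1/2},$$
$$|\cos_{\mathbf D}(u,\phi)|\prec nr^{d/2}\,r^{d-2/\kappa-\tau'}+(nr^d)^{-1}.$$
This proves (2.2).

For (2.3), put $Z_i=\mathbf D(i,i)((\mathbf L-\mu)\phi)_i$. Given $\mathbf x_i$ with $i\in\mathcal I$, this is a sum of independent terms with variance $\prec\nu_ir^{-2}$. Taylor's formula and $\Delta_\varrho\phi=\mu\phi$ show that its mean is $\prec1+\nu_ir$ in absolute value. Off $\mathcal I$, we have $|Z_i|\prec1/r$. By Markov's inequality, with probability $1-o(1)$,
$$\|(\mathbf L-\mu)\phi\|_{\mathbf D}^2=\sum_i Z_i^2/\mathbf D(i,i)\prec nr^{-2}+n^2r^{d+2}.$$
This proves the first limit. By self-adjointness, that limit handles all eigenvectors with eigenvalue outside $[\mu/2,2\mu]$. The others are covered by (2.2). ∎

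### 4.1. Proof of Theorem 2.1

We use three propositions, whose proofs are deferred to Sections 4.2–4.4. For a function on a thin box, put
$$[u]=\ell^{-d}\|u\|_{1,\Omega}+\|Su\|_{\infty,\frac34\Omega}.$$

**Proposition 4.1.** *Fix an admissible $\theta$ and a thin box. With very high probability, there are $F,F'\ge0$ with $\|F\|_1\prec bq\ell^d$ and $\|F'\|_1\prec1$ such that every function $u$ satisfies*
$$|u_x|\prec(b+F_x)[u]+F'_x\|u\|_{\infty,\Omega},\qquad x\in\tfrac12\Omega.$$

**Proposition 4.2.** *With very high probability, the following holds for all admissible $\theta$. Every cube of side $b^2\ell$ meeting $W_2\setminus W_3$ contains a box $\Omega$ such that*
$$|t|\le4b\ell^{-d}\sum_{x\in\Omega}|u_x-t|+8\eta_*\|u\|_\infty\tag{4.1}$$
*for all $t\in\mathbb R$ and all solutions of $Mu=0$. The sum is over the pruned graph.*

On the pruned graph, define
$$\|f\|_A^2=N^{-d}\sum_{x\in A}\frac{f_x^2}{\nu(x)},\qquad
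\|\nabla f\|_A^2=N^{2-d}\sum_{x\in A}\sum_y\frac{w_{xy}(f_x-f_y)^2}{\nu(x)^2},$$
$$\mathcal B(f,\varphi)=N^{2-d}\langle Mf,\varphi/\nu^2\rangle.$$
We omit $A$ when $A=W_1$. These norms give equal weight to equal volumes, whatever the density.

**Proposition 4.3.** *With very high probability, the following holds for all admissible $\theta$. For every $f$ supported in $W_2$ with $|f|\le b^2$, there is a $\psi$ with $|\psi|\le b^2$ and $\|\psi\|+\|\nabla\psi\|\le C\|f\|$ such that*
$$\|f\|^2+\|\nabla f\|^2\le C\big(|\mathcal B(f,f)|+|\mathcal B(f,\psi)|\big)+\delta^{5d}.$$

**Proof of Theorem 2.1.** Assume these events, with Proposition 4.1 holding for all thin boxes and all $\theta$ in a grid of mesh $n^{-20}$. Let $Mu=0$ for an admissible $\theta$. We may set $u=0$ on the deleted components.

Let $\alpha(s)$ be the maximum of $\nu^{-1}\ell^{-d}\|u\|_{1,\Omega}$ over boxes centered in $W_s$. We claim that, for fixed $2\le s<s'\le3$,
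$$\alpha(s')\le\delta\big(\alpha(s)+\delta^{-4d}\eta_*\|u\|_\infty\big).\tag{4.2}$$
Applying this at $\lceil d/\epsilon\rceil$ successive levels gives
$$\alpha(3)\le\delta^{-4d}\eta_*\|u\|_\infty=r^{d-2/\kappa-5d\epsilon}\|u\|_\infty.$$
Lemma 3.2(c) then proves the theorem, once $5d\epsilon<\tau$.

To prove (4.2), normalize the expression in parentheses to be $1$. Then $\eta_*\|u\|_\infty\le\delta^{4d}$ and $\|u\|_\infty\le q\ell^d$. Fix $s<s_1<s_2<s_3<s'$.

**Step one: truncation.** Let $v=\max(-b^2,\min(u,b^2))$, and consider a box centered in $W_s$. If it is thick, then $v=u$ on $\frac12\Omega$ by Lemma 3.2(c). If it is thin, Lemma 3.2(b), used at the nearest grid value of $\theta$, gives $[u]\prec1$. Proposition 4.1 then gives
$$\sum_{x\in\frac12\Omega}|u_x|\mathbf 1(|u_x|>b^2)\prec bq\ell^d.\tag{4.3}$$

Put $g=(u-b^2)_+$ and $\sigma=\theta Du\mathbf 1(u>b^2)\geq 0$. Convexity gives $Hg\le\sigma$, so $|Hg|\le2\sigma-Hg$. Hence, for any $\chi\ge0$,
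$$\langle\chi,|Hg|\rangle\le2\langle\chi,\sigma\rangle+\langle|H\chi|,g\rangle.$$
Take $\chi=(D+\ell^2H)^{-1}D\mathbf 1_{W_{s_1}}$. This is the probability that the rate-one random walk lies in $W_{s_1}$ at an exponential time of mean $\ell^2$. By (A1), $\chi\ge1/2$ on $W_{s_2}$ and $\chi\le n^{-10}$ off $W_s$. Moreover, $H\chi=\ell^{-2}D(\mathbf 1_{W_{s_1}}-\chi)$.

Now (4.3) gives $\|Hg\|_{1,W_{s_2}}\prec\ell^{-2}bqN^d$. The same holds for $(-u-b^2)_+$. Therefore
$$N^{2-d}\|Mv\|_{1,W_{s_2}}\prec\delta^{-2}bq\le\delta^{10d}.\tag{4.4}$$

**Step two: smallness on a shell.** Consider shells $A=W_t\setminus W_{t'}$ with $s_2<t<t'<s_3$. Write $A'\Subset A$ if the interval defining $A'$ lies strictly inside the one defining $A$. Apply (A.1) with a cutoff of Lipschitz constant $\prec1/N$, and use (4.4). This gives
$$\|\nabla v\|_{A'}^2\prec\|v\|_A^2+\delta^{9d}.\tag{4.5}$$

Tile space by cubes of side $b^2\ell$. For a cube $Q$ meeting $A'$, take the box $\Omega$ from Proposition 4.2. Use (4.1) with $t=\bar v_\Omega$. By (3.2), (3.3) and (4.3),
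$$\bar v_\Omega^2\prec b^2\ell^{2-d}\mathcal E_{2Q}(v)+\delta^{8d}.$$
Also, (3.2) gives $(\bar v_Q-\bar v_\Omega)^2\prec b^4\ell^{2-d}\mathcal E_{2Q}(v)$. Using (3.2) and (3.3) again,
$$\sum_{x\in Q}v_x^2\prec b^{2d+4}\ell^2\mathcal E_{2Q}(v)+\delta^{8d}|Q|.$$
Since $b^{2d+4}\le\delta^{-1/3}$, summing over $Q$ yields
$$\|v\|_{A'}^2\prec\delta^{5/3}\|\nabla v\|_A^2+\delta^{8d}.\tag{4.6}$$
Start from $\|v\|_A^2\prec b^4$, and alternate (4.5) and (4.6) a bounded number of times. We obtain a shell $A$ on which $\|v\|_A^2+\|\nabla v\|_A^2\le\delta^{6d}$.

**Step three: smallness inside.** Let $0\le\chi\le1$ now be a cutoff that equals $1$ on the inner side of a shell $A'\Subset A$ and $0$ on its outer side, with Lipschitz constant $\prec1/N$. Put $f=\chi v$. By (A.2) and (4.4), every $\varphi$ with $|\varphi|\le b^2$ satisfies
$$|\mathcal B(f,\varphi)|\prec\delta^{9d}+\delta^{3d}(\|\varphi\|+\|\nabla\varphi\|).$$
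Proposition 4.3 gives $\|f\|^2\le C\delta^{5d}$. On a box centered in $W_{s'}$, we have $f=v$, and so
$$\nu^{-1}\ell^{-d}\|v\|_{1,\Omega}\le C\delta^{-d/2}\|f\|\le C\delta^{2d}.$$
Together with (4.3), this gives $\alpha(s')\le\delta$, which is (4.2). ∎

### 4.2. Proof of Proposition 4.1

The argument is deterministic on the events of Lemmas 3.1 and 3.3. Put $\eta_0=1/q$ and $\eta_k=b^{-k}$ for $k\ge1$. Let $J$ be the first index with $q\eta_J\ell^d\le1$. It is bounded, so logarithmic losses may be repeated $J$ times. Define
$$s_k=(q\eta_k\ell^2)^{-1/(d-2)},\qquad\rho_k=1+s_k/b,\qquad g_k(x,y)=\theta(\rho_k+|x-y|)^{2-d}.$$
For $k<J$, we have $\rho_k\le2\ell/b$.

**Step one: elimination.** We construct $X\cap\Omega=\mathcal R_0\supset\dots\supset\mathcal R_J$. Let $S_k$ be the Schur complement of $S$ onto $\mathcal R_k$, so that $S_k^{-1}$ is a principal submatrix of $S^{-1}$. We maintain two properties.

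- **(H1)** A ball of radius $s\ge1$ contains $\prec1+(s/s_k)^{d-2}$ vertices of $\mathcal R_k$.
- **(H2)** For $k<J$, the set $\mathcal R_k$ is split into blocks, each with $\prec1$ vertices and diameter $\prec\rho_k$. Between distinct blocks, $|S_k|\prec g_k$.

For $k=0$, take the holes and the single core vertices as blocks. Lemmas 3.1(a) and 3.2(a) give both properties.

Suppose they hold at $k<J$. Sum (H1) over dyadic annuli and use $q\eta_k\le b\eta_{k+1}$. This gives
$$\sup_x\sum_{y\in\mathcal R_k}g_k(x,y)\prec\theta(b/s_k)^{d-2}\le\sigma_k:=\delta^{3/2}\eta_{k+1}.\tag{4.7}$$
The triangle inequality gives
$$g_k(x,z)g_k(z,y)\le Cg_k(x,y)\big(g_k(x,z)+g_k(z,y)\big).\tag{4.8}$$

Write $S_k=S_k^\circ+A_k$, where $S_k^\circ$ is the block-diagonal part. Call a block *resonant* if its least singular value is at most $\eta_{k+1}$. Let $\mathcal R_{k+1}$ be the union of the resonant blocks, and let $\mathcal U_k=\mathcal R_k\setminus\mathcal R_{k+1}$. Superscripts $\mathcal R$ and $\mathcal U$ will refer to these two sets.

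On $\mathcal U_k$, the entries of $(S_k^\circ)^{-1}$ are at most $1/\eta_{k+1}$ in absolute value. Also, $g_k$ varies by a factor $\prec1$ across a block. By (4.7) and (4.8), the Neumann series for $(S_k^{\mathcal{UU}})^{-1}$ converges, and
$$E_k:=(S_k^{\mathcal{UU}})^{-1}S_k^{\mathcal{UR}}\quad\text{satisfies}\quad|E_k|\prec g_k/\eta_{k+1}.\tag{4.9}$$
In particular, the column sums of $|E_k|$ are at most $\delta$. The same two inequalities show that the entries of $S_{k+1}=S_k^{\mathcal{RR}}-S_k^{\mathcal{RU}}E_k$ between distinct blocks are $\prec g_k$.

To prove (H1) at $k+1$, suppose that a ball centered at $x_0\in\Omega$, of radius $s\in[\rho_k,C\ell]$, meets $m$ resonant blocks. Let $Z$ be their union, and take $\omega$ as in Lemma 3.3. Then $\omega\succ1$ on $Z$. By (4.7) at $x_0$, we have $\theta s^{2-d}|Z|\prec\sigma_k$. Use this for $x$ far from $Z$, and (4.7) for the other $x$. It follows that
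$$\sum_{y\in Z}g_k(x,y)\prec\sigma_k\omega_x.$$
Hence Cauchy–Schwarz and (4.7) give $\|\omega^{-1/2}A_k\xi\|_2\prec\sigma_k\|\xi\|_2$ for $\xi$ supported on $Z$.

Choose a least singular vector in each of the $m$ blocks. On their span,
$$\|\omega^{-1/2}S_k\xi\|_2\prec\eta_{k+1}\|\omega^{1/2}\xi\|_2.$$
So $\omega^{1/2}S_k^{-1}\omega^{1/2}$ has $m$ singular values $\succ1/\eta_{k+1}$. It is a submatrix of $\omega^{1/2}S^{-1}\omega^{1/2}$, and Lemma 3.3 gives $m\prec1+(s/s_{k+1})^{d-2}$. For $1\le s<\rho_k$, use the bound at radius $\rho_k\le1+s_{k+1}$.

Finally, consider (H2). If $s_{k+1}\le b$, keep the blocks. Otherwise, merge blocks at distance at most $\rho_{k+1}$. A ball of radius $s_{k+1}\ge b\rho_{k+1}/2$ contains $\prec1$ vertices of $\mathcal R_{k+1}$, so no chain of mergers can run from its center to its boundary. The new blocks therefore have the required size and diameter. In both cases, $g_k\le Cg_{k+1}$ between distinct new blocks.

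**Step two: the effective sources.** Given $u$, put
$$f_k=S_k(u|_{\mathcal R_k}),\qquad z_k=u|_{\mathcal U_k}+E_k(u|_{\mathcal R_{k+1}}).$$
Then
$$S_k^{\mathcal{UU}}z_k=f_k|_{\mathcal U_k},\qquad f_{k+1}=f_k|_{\mathcal R_{k+1}}-S_k^{\mathcal{RU}}z_k,\qquad\|z_k\|_1\le2\ell^d[u].\tag{4.10}$$
Let $Q'\subset Q\subset\frac34\Omega$ be concentric cubes with a gap of at least $c\ell$. Write the first equation as $z_k=(S_k^\circ)^{-1}(f_k-A_kz_k)$. Near $Q'$, vertices outside $Q$ contribute $\prec\theta\ell^{2-d}\|z_k\|_1\le[u]$ to $A_kz_k$. Thus
$$\|z_k\|_{\infty,Q'}\prec\eta_{k+1}^{-1}\big(\|f_k\|_{\infty,Q}+[u]\big)+\delta\|z_k\|_{\infty,Q}.$$
Iterating over $\lceil d/\epsilon\rceil$ nested cubes removes the last term, by the bound on $\|z_k\|_1$.

So if $|f_k|\prec[u]$ on one cube, then $|z_k|\prec[u]/\eta_{k+1}$ on a slightly smaller one. By (4.7) and (4.10), $|f_{k+1}|\prec[u]$ on a still smaller one. Starting from $|f_0|\le[u]$ on $\frac34\Omega$, we get $|z_k|\prec[u]/\eta_{k+1}$ on $\frac23\Omega$ for all $k<J$.

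**Step three: back substitution.** For nested cubes $Q'\subset Q\subset\frac23\Omega$ as above and $x\in\mathcal U_k\cap Q'$, (4.9) gives
$$|u_x|\prec[u]/\eta_{k+1}+\sum_{y\in\mathcal R_{k+1}\cap Q}|E_k(x,y)|\,|u_y|.$$
Set $F=0$ and $F'=1$ on $\mathcal R_J$. For $k=J-1,\dots,0$, extend them to $\mathcal U_k$ by
$$F=\mathbf 1(k\ge1)\,\eta_{k+1}^{-1}+|E_k|F,\qquad F'=|E_k|F'.$$
Since $1/\eta_1=b$, downward induction gives the claimed bound on $\frac12\Omega$. By (H1) and the column-sum bound,
$$\|F'\|_1\le C|\mathcal R_J|\prec1,\qquad\|F\|_1\le C\sum_{1\le k<J}|\mathcal R_k|/\eta_{k+1}\prec bq\ell^d.\qquad∎$$

### 4.3. Proof of Proposition 4.2

Fix an admissible $\theta$ and a box on which $\nu\le4\Lambda$. Let $\mathbf e_y$ be the indicator of the vertex $y$. Call $y\in\frac12\Omega$ *tuned* if there are functions $\xi,\beta$ supported in $\Omega$, and a function $\gamma$, such that
$$\|\xi-\mathbf e_y\|_1\le1/b,\qquad M\xi=-\theta(\beta+\gamma),\qquad\|\beta\|_\infty\le b\ell^{-d},\qquad\|\gamma\|_1\le\eta_*.\tag{4.11}$$
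The number $Z$ of tuned vertices depends only on the points within distance $1$ of $\Omega$.

**Step one: a tuned vertex implies (4.1).** We may restrict $\xi,\beta,\gamma$ to the component of $y$. Pairing (4.11) with the constant function gives $\sum(\beta+\gamma)=\sum D\xi\ge1/2$. Hence $\sum\beta\ge1/4$. This component therefore has at least $\ell^d/(4b)$ vertices, and it survives the pruning.

Suppose that $(H-\theta'D)u=0$ with $|\theta'-\theta|\le n^{-20}$. Pairing (4.11) with $u$ gives $|\langle\beta,u\rangle|\le2\eta_*\|u\|_\infty$. Now (4.1) follows from $t\sum\beta=\langle\beta,t-u\rangle+\langle\beta,u\rangle$.

**Step two: a mean value formula.** Work on the event of Proposition 4.1. For a core vertex $a\in\frac14\Omega$, write $u_a=(Su)_a+2\theta(GDu)_a$. By Lemma 3.2(a) and $\|u\|_{\infty,\Omega}\le\ell^d[u]$,
$$|u_a|\prec|(Su)_a|+\ell^{-d}\|u\|_{1,\Omega}+\Phi_a[u],$$
where
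$$\Phi_a=\theta\sum_{x\in\frac12\Omega}\langle a-x\rangle^{2-d}(b+F_x+\ell^dF'_x).$$
Call $a$ *regular* if $\Phi_a\le\delta/b$. Since $\sum_a\Phi_a\prec\delta^2b\ell^d$, all but $\prec\delta b^2\ell^d$ of these vertices are regular. For regular $a$, Lemma 3.2(b) gives, for all $u$,
$$|u_a|\le b\ell^{-d}\|u\|_{1,\Omega}+\delta\theta^{-1}\|Mu\|_{\infty,\Omega}+n^{-9}\|u\|_\infty.$$
By Hahn–Banach, the functional $u\mapsto u_a$ is a sum of three functionals, each dominated by one of these seminorms. Thus there are $\zeta,\beta$ supported in $\Omega$, and $\gamma$, with
$$M\zeta=\theta(\mathbf e_a-\beta-\gamma),\quad\|\zeta\|_1\le\delta,\quad\|\beta\|_\infty\le b\ell^{-d},\quad\|\gamma\|_1\le n^{-9}.$$

**Step three: adding a pendant vertex.** Add a point $y$ whose only neighbor is a regular vertex $a$, with edge weight $t\theta$. Put
$$\xi=\zeta+\big(1/t+(1-\theta)\zeta_a\big)\mathbf e_y.$$
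In the enlarged graph, direct substitution gives $M\xi=-\theta(\beta+\gamma)+\theta\Delta(t)\mathbf e_y$, where
$$\Delta(t)=\big((1-\theta)t-1\big)\big(1/t+(1-\theta)\zeta_a\big)-t\zeta_a.$$
On $[1/2,2]$, this function has bounded derivative and equals $1-1/t+O(\delta)$. It therefore vanishes at some point $1+O(\delta)$. On an interval of length $c\eta_*$ around that point, $|\Delta|\le\eta_*/2$, and $y$ is tuned.

Where $h\asymp\theta$, we have $|h'|\asymp\theta/q$. Hence $y$ is tuned whenever $|y-a|$ lies in a certain interval near $1$ of length $cq\eta_*=c\ell^{-d}$.

**Step four: the probability of a tuned vertex.** Let $\varsigma$ be one tenth of the cell side. For $z\in\mathbb Z^d\cap\frac15\Omega$, consider the following event.

- The set $z+[-\varsigma,3]\times[-2,2]^{d-1}$ contains exactly one vertex $a$, which satisfies $|a-z|\le\varsigma/10$ and $a_1<z_1$.
- All cells within a large constant distance of $z$ are good, except those inside $z+[0,3]\times[-2,2]^{d-1}$.

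The first condition has probability at least $ce^{-C_d\Lambda}$, where $C_d$ depends only on $d$. It leaves nine tenths of each relevant cell unconditioned, so the second has conditional probability $1-o(1)$. Choose $\epsilon_0$ so small that the event has probability at least $1/b$.

On this event, $a$ is a core vertex, and a point within $\varsigma$ of $z+(1,0,\dots,0)$ can have no neighbor other than $a$. Since $\delta b^3$ is polynomially small, the expected number of such $z$ with $a$ regular is at least $c\ell^d/b$. Each gives a volume $c\ell^{-d}$ of tuned positions, and these sets are disjoint. The Mecke formula (A2) yields $\mathbb EZ\ge c/b$.

On the other hand, (4.11) and $S=GM|_\Omega$ give $[\xi]\le3\eta_*$. Applying Proposition 4.1 to $\xi$ shows that every tuned $y$ satisfies $\eta_*F_y+F'_y\succ1$. Hence $Z\prec b$ w.v.h.p. Since always $Z\le|X|$, it follows that
$$\mathbb P(Z\ge1)\ge b^{-3}.$$

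A cube of side $b^2\ell$ contains at least $cb^6$ boxes at mutual distance greater than $2$. By independence, none of them has a tuned vertex with probability at most $e^{-cb^3}$. Take a union bound over lattice cubes and over a grid of mesh $n^{-20}$ in $\theta$. Step one completes the proof. ∎

### 4.4. Proof of Proposition 4.3

For functions on $\mathbb R^d$, write $\|g\|_{L^2}^2=N^{-d}\int g^2$. We have $\|\bar f\|_{L^2}\le C\|f\|$, and (3.3) gives
$$\|f-\bar f\|^2\prec N^{-1}\|\nabla f\|^2+\delta^{9d}.\tag{4.12}$$
Call a quantity *negligible* if its absolute value is at most $o(1)(\|f\|^2+\|\nabla f\|^2)+O(\delta^{6d})$, uniformly in $f$.

**Step one: the sampling error.** For a cell $z$ meeting $W_{3/2}$, put $T_{zz'}=\sum_{x\in z,y\in z'}w_{xy}(x-y)$ and
$$\mathsf e_z^2=\frac{R^2}{N^2}+\nu^{-3}\sum_{x\in z}\Big|\sum_yw_{xy}(x-y)\Big|^2+\nu^{-4}\sum_{z'}|T_{zz'}-\mathbb ET_{zz'}|^2+\nu^{-4}\Big|\sum_{x\in z}D_x-m_0\nu^2|z|\Big|^2.$$
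These quantities are computed before pruning. They are bounded on the event of Lemma 3.1. The sum over $y$ has variance $O(\nu)$, and the sums over pairs have variance $O(\nu^3)$. Together with the symmetry of the kernel, this gives $\mathbb E\mathsf e_z^2\le C/\nu+CR^2/N^2$.

Reset $\mathsf e=1$ on those of these cells that lie in patches, and put $\mathsf e=0$ on cells not meeting $W_{3/2}$. By truncation, (A3) and Lemma 3.1(b), w.v.h.p. every box satisfies
$$\ell^{-d}\int_\Omega\mathsf e^2\le C/\nu+N^{-c}.$$

We need two consequences. First, subtract from $\bar f$ its mean on each box of a tiling, and use (3.2) and $R^2\le C\Lambda$. This gives
$$R\|\mathsf e\bar f\|_{L^2}\le C\|\bar f\|_{L^2}+o(1)\|\nabla f\|.\tag{4.13}$$
Second, in any cube $Q$ of side $N$, the set $\{\Lambda\le\nu\le\Lambda\log n\}$ has relative volume $O(\log\log n/R)$. Hence, uniformly in $Q$,
$$R^2N^{-d}\int_Q\mathsf e^2=o(1).\tag{4.14}$$

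**Step two: comparison with the continuum.** For a smooth function $\psi$, put $\Psi=\psi/\nu^2$ and
$$\psi^*(x)=\sup_{|y-x|\le N}\max_{0\le j\le3}N^j|\nabla^j\psi(y)|.$$
On $W_1$ we have $|\nabla^j\Psi|\le C(R/N)^j\psi^*/\nu^2$ for $j\le3$. We modify $\mathcal E(f,\Psi)$ in three stages.

1. Remove the edges touching holes. They lie in patches, where $\mathsf e=1$.
2. Replace $f$ by $\bar f$. The change is $\sum_x(f_x-\bar f(x))\sum_yw_{xy}(\Psi_x-\Psi_y)$, with $x$ and $y$ in the core.
3. In the coefficient of $\bar f_z-\bar f_{z'}$, replace the sum over $x\in z$ and $y\in z'$ by the integral against $\nu(x)\nu(y)\,dx\,dy$.

Expand $\Psi$ to first order, and use (3.1), the definition of $\mathsf e$ and Cauchy–Schwarz. Each change is at most
$$C\frac RN\sum_z\frac{\Gamma_z}{\nu}\,\mathsf e_z\,\psi^*(z).$$
What remains is $\iint\bar f(x)h(|x-y|)(\Psi(x)-\Psi(y))\nu(x)\nu(y)\,dx\,dy$. Taylor expansion in $y$, with an error $O((R/N)^3\int|\bar f|\psi^*)$, now gives
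$$N^{2-d}\mathcal E(f,\Psi)=-\frac{m_2}2N^{2-d}\int\bar f\operatorname{div}(\nu^2\nabla\Psi)
+O\big(R\|\nabla f\|\,\|\mathsf e\psi^*\|_{L^2}\big)+o(1)\|f\|\,\|\psi^*\|_{L^2}.\tag{4.15}$$

Repeat these stages with $\psi=1$, and with $f^2,\bar f^2$ in place of $f,\bar f$. Factor each difference of squares. Terms quadratic in the local differences carry a factor $R/N$, and the remaining terms on holes are controlled by (4.12). Since $N^2\operatorname{div}(\nu^2\nabla\nu^{-2})=2\operatorname{tr}\Sigma^{-1}$, we obtain, up to a negligible term,
$$N^{2-d}|\mathcal E(f^2,\nu^{-2})|\le C\|\bar f\|_{L^2}^2+CR\|\nabla f\|\,\|\mathsf e\bar f\|_{L^2}.$$
Insert this, with $\Psi=\nu^{-2}$, into the identity
$$\mathcal E(f,\Psi f)=\sum_{\{x,y\}}w_{xy}\frac{\Psi_x+\Psi_y}2(f_x-f_y)^2+\frac12\mathcal E(f^2,\Psi).$$
The term of $\mathcal B(f,f)$ containing $\theta D$ is $O(\|f\|^2)$. By (4.12) and (4.13), we conclude that
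$$\|f\|^2+\|\nabla f\|^2\le C\big(\|\bar f\|_{L^2}^2+|\mathcal B(f,f)|+\delta^{6d}\big).\tag{4.16}$$

**Step three: low frequencies.** In this step, undo the dilation by $N$. Let $\mathsf g$ be the probability density proportional to $\exp(-x^\top\Sigma^{-1}x)$, and put
$$V=\mathsf g*\bar f,\qquad\psi=\mathsf g*V.$$
Then $|\psi|\le b^2$. By Gaussian decay, the sum over unit cubes of $\sup(\psi^*)^2$ is at most $C\|\bar f\|_{L^2}^2$. This gives the required bounds on $\psi$. Together with (4.14), it also gives $R\|\mathsf e\psi^*\|_{L^2}=o(\|f\|)$.

The errors in (4.15) are therefore negligible. The last term in the definition of $\mathsf e$ and (4.12) handle the term containing $\theta D$. Up to a negligible quantity,
$$\mathcal B(f,\psi)=-\frac{m_2}2\int\bar f\,\big(\operatorname{div}(\nabla\psi+2\Sigma^{-1}x\psi)+\mu\psi\big).$$
Our choice of $\mathsf g$ gives $\nabla\psi+2\Sigma^{-1}x\psi=\mathsf g*(2\Sigma^{-1}xV)$. The integral is thus
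$$\int V\operatorname{div}(2\Sigma^{-1}xV)+\mu\int V^2=(\operatorname{tr}\Sigma^{-1}+\mu)\|V\|_{L^2}^2.$$
So $\|V\|_{L^2}^2\le C|\mathcal B(f,\psi)|$, up to a negligible term.

Finally, (3.1) gives $\|\bar f(\cdot+y)-\bar f\|_{L^2}\le C(|y|+r)\|\nabla f\|$. Fix a large $K$, and average the square of this bound over $|y|\le1/K$. By Plancherel, the part of $\bar f$ with frequencies above $K$ has norm at most $C\|\nabla f\|/K$. The Fourier transform of $\mathsf g$ has no zeros, so
$$\|\bar f\|_{L^2}\le CK^{-1}\|\nabla f\|+C_K\|V\|_{L^2}.$$
Substitute this into (4.16), and absorb the gradient term and the negligible terms. ∎

## Appendix A. Some technical background

**(A1) The Carne–Varopoulos bound [4].** A Markov chain reversible with respect to $\pi$ satisfies
$$P^k(x,y)\le2(\pi_y/\pi_x)^{1/2}\exp\big(-\operatorname{dist}(x,y)^2/2k\big),$$
where the distance is in its transition graph. Our chains have at most $2n$ states, $1\le\pi\le2n$, and jumps of bounded length. At rate one, such a chain therefore travels a distance $s\in[\log^3n,n]$ within time $Cs^2/\log^2n$ with probability $O(n^{-A})$, for every $A$.

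**(A2) The Mecke formula.** For measurable $g\ge0$,
$$\mathbb E\sum_{y\in X}g(y,X)=\int\mathbb Eg(y,X\cup\{y\})\,\nu(y)\,dy.$$

**(A3) Concentration.** Consider $m$ variables indexed by cells and bounded by $B$, each determined by the points within a bounded distance of its cell. Their sum is within $CB\sqrt m\log n$ of its mean w.v.h.p. To see this, split them into boundedly many independent families and apply Hoeffding's inequality.

**(A4) Derivatives of eigenvalues.** Along an analytic path of symmetric matrices $\mathbf A$, a one-sided derivative of an ordered eigenvalue equals $\langle\dot{\mathbf A}\phi,\phi\rangle$ for some corresponding unit eigenvector $\phi$ [12, Chapter II]. For a Lipschitz function $g$ on an interval, the area formula reads
$$\int\mathbf 1(|g|\le\eta)|g'|=\int_{-\eta}^{\eta}\#\{g=t\}\,dt.$$

We also use two identities that follow by expansion:
$$\mathcal E(\chi v)=\mathcal E(v,\chi^2v)+\sum_{\{x,y\}}w_{xy}(\chi_x-\chi_y)^2v_xv_y,\tag{A.1}$$
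$$\mathcal E(\chi v,\Psi)=\mathcal E(v,\chi\Psi)+\sum_{\{x,y\}}w_{xy}(\chi_x-\chi_y)\big(v_y(\Psi_x-\Psi_y)-(v_x-v_y)\Psi_y\big).\tag{A.2}$$

## Appendix B. Proof of additional lemmas

### B.1. Proof of Lemma 3.2

Observe the random walk only when it is at a core vertex or outside $\Omega$, and run this chain at rate one. It is reversible with respect to $D$ and has jumps of bounded length. Its Dirichlet form dominates the energy of the edges between core vertices. Let $p_t$ be its transition function when it is killed on leaving $\Omega$.

For $f$ supported on the core of $\Omega$, (3.1) and (3.2) on cubes of side $s$ give
$$\sum Df^2\le Cs^2\mathcal E_{\rm core}(f)+C\nu^{-2}s^{-d}\Big(\sum D|f|\Big)^2,\qquad s\ge1.$$
For $s\ge\ell$, the last term is unnecessary, because $f$ vanishes outside $\Omega$.

Following Nash [14], apply this to $f=p_t(x,\cdot)/D$. Then $y(t)=\sum Df^2$ satisfies $y'\le-cs^{-2}(y-C\nu^{-2}s^{-d})$. Choosing $s^2\asymp t/\log^2n$ gives
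$$p_t(x,y)/D_y\prec\nu^{-2}t^{-d/2},\qquad\log^2n\le t\le n^{10}.\tag{B.1}$$
At all times, we also have $p_t(x,y)/D_y\le e^{-ct/\ell^2}$.

**(a)** For core vertices, $G(x,y)\le\int_0^\infty p_t(x,y)D_y^{-1}\,dt$, which is $\prec1$ because $d\ge3$. If $|x-y|\ge\log^3n$, then (A1) allows us to discard the times below $|x-y|^2/\log^2n$, and (B.1) gives the claim. On a hole not containing $y$, the maximum principle bounds $G(\cdot,y)$ by its values on the core of that patch. Apply this in each variable.

**(b)** Write $Su=G(Mu)+u^0$, where $(H+\theta D)u^0=0$ in $\Omega$ and $u^0=u$ outside. The first term obeys both bounds, by (a) and the row sums of $G$. Moreover,
$$\sum_{x\in\Omega,\ \mathrm{core}}|u^0_x|\prec\|u\|_{1,\Omega}+\ell^{d+2}\|Mu\|_{\infty,\Omega}.$$
The function $|u^0|$ is subharmonic in $\Omega$ and at most $\|u\|_\infty$. Start the chain at a core vertex $x\in\frac45\Omega$, and stop it at time $\ell^2/\log^2n$ or on leaving $\Omega$. By (A1) and (B.1),
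$$|u^0_x|\prec\ell^{-d}\sum_{y\in\Omega,\ \mathrm{core}}|u^0_y|+n^{-10}\|u\|_\infty.$$
The maximum principle extends this bound to the holes meeting $\frac34\Omega$.

**(c)** There are no holes, and $H|u|\le\theta D|u|$. The same stopping argument applies, with the bounded extra factor $\exp(\theta\ell^2)$. ∎

### B.2. Proof of Lemma 3.3

By a union bound, it suffices to treat a fixed lattice point $x_0$ and fixed dyadic $s$ and $\eta$. Condition on the numbers of points in all cells, and assume that they satisfy the bounds of Lemma 3.1(a) and (b). The patches and holes are then fixed. The points are independent, with nearly uniform densities in their cells.

Changing $\omega$ by bounded factors, we may assume that $\omega=\chi^2\le1$ is constant on each cell and each patch. We may also assume that $|\chi_x-\chi_y|\le C\chi_x/(s+|x-x_0|)$ on edges. Let $t_j$ be the ordered eigenvalues of
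$$\mathbf A=\theta^{-1}\omega^{-1/2}M|_\Omega\,\omega^{-1/2}.$$
We will show that, for $\eta\le1/2$, the count $\mathcal N=\#\{j:|t_j|\le\eta\}$ is $\prec1+q\eta\ell^2s^{d-2}$ w.v.h.p. The lemma then follows from
$$\omega^{1/2}S^{-1}\omega^{1/2}=\omega+2\mathbf A^{-1}D$$
and $D\prec1$.

**Step one: eigenvectors live on the holes.** Let $\psi$ be supported in $\Omega$, with $H\psi=\theta(D+t\omega)\psi$ there, $|t|\le1/2$ and $\sum\omega\psi^2=1$. Then $\psi=\theta G(2D+t\omega)\psi$. At a core vertex, Lemma 3.2(a) and Cauchy–Schwarz give
$$\psi_x^2\prec\theta^2\ell^2\sum_y\langle x-y\rangle^{2-d}\psi_y^2.$$
We also have
$$\sum_{x\in\Omega}(s+|x-x_0|)^{-d}\langle x-y\rangle^{2-d}\prec(s+|y-x_0|)^{2-d}.$$
Combining these bounds gives
$$\sum_{\rm core}\frac{\omega_x\psi_x^2}{(s+|x-x_0|)^2}\prec\theta\delta^2,\qquad\sum_{\rm core}\omega_x\psi_x^2\prec\delta^4.\tag{B.2}$$

Since $\chi$ is constant on patches, (A.1) and (B.2) give $\mathcal E(\chi\psi)\prec\theta$. Let $o_P$ be the oscillation of $\psi$ on the core of the patch $P$. That core is connected by edges of weight at least $h(1/2)$, so
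$$\sum_P\omega_Po_P^2\prec\theta.\tag{B.3}$$
Let $a_P$ be the maximum of $|\psi|$ on the hole of $P$. Call $P$ *active* if $a_P$ exceeds twice the maximum of $|\psi|$ on its core. By (B.2),
$$\sum_{P\ \rm active}\omega_Pa_P^2\succ1.\tag{B.4}$$

**Step two: eigenvalues move quickly.** In an active patch, we may assume that $\psi$ attains $+a_P$. The hole has $\prec1$ vertices, so $[a_P/2,a_P]$ contains an interval of length $\succ a_P$ that is free of the values of $\psi$ on $P$. Let $U$ be the set of hole vertices with values above this interval. Summing the equation over $U$ gives
$$\frac{\theta a_P}2\le\sum_{x\in U,\ y\notin U}w_{xy}(\psi_x-\psi_y)\prec\theta a_P.$$
Each difference in this sum is $\succ a_P$. Hence each of these edges has $w_{xy}\prec\theta$, and so $|h'(|x-y|)|\ge cw_{xy}^{1-1/\kappa}\succ w_{xy}/q$. It follows that
$$\sum_{\text{edges touching the hole}}|x-y|\,|h'(|x-y|)|\,(\psi_x-\psi_y)^2\succ\theta a_P^2/q.\tag{B.5}$$

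Now, in every patch $P$, give each hole vertex and each of its neighbors the velocity $\omega_P(x-c_P)$, where $c_P$ is the center of $P$. Keep all other points fixed. This velocity field does not depend on $\psi$.

Edges touching holes are dilated, so their weights do not increase. By (B.4) and (B.5), their contribution to the derivative of $-\langle M\psi,\psi\rangle$ is $\succ\theta/q$. Every other edge that changes joins two core vertices of one patch. By (B.3), these edges contribute $\prec\theta$ in absolute value. So does the change in $\theta D$.

The $t_j$ are Lipschitz functions of the positions. By (A4), at almost every configuration,
$$|t_j|\le\tfrac12\quad\Longrightarrow\quad\sum_{x\in2\Omega}\omega_x|\nabla_xt_j|\succ1/q.\tag{B.6}$$

**Step three: counting crossings.** Move one point along a coordinate segment in its cell. Only $k\prec1$ rows and columns of $\mathbf A$ change, and the changes lie in their common principal block. Hence $\mathcal N$ varies by at most $2k$.

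The segment splits into $O(k)$ intervals on which the entries are polynomials of bounded degree in the moving coordinate. On each interval, $\det(\mathbf A-t)$ has degree $O(k)$. It is identically zero for only finitely many $t$. The order of each of its zeros is at least the nullity of $\mathbf A-t$ there. By the area formula,
$$\int_{\rm segment}\sum_j\mathbf 1(|t_j|\le\eta)\,|\partial t_j|\prec\eta.$$

Sum (B.6) over the $j$ with $|t_j|\le\eta$, and multiply by $e^{\mathcal N/k}$. Integrate each term first over the coordinate that is differentiated. Both $e^{\mathcal N/k}$ and the density vary by bounded factors on the segment. Since $\sum_{x\in2\Omega}\omega_x\prec\ell^2s^{d-2}$, we obtain
$$\mathbb E\big[\mathcal Ne^{\mathcal N/k}\big]\prec q\eta\ell^2s^{d-2}\,\mathbb E\big[e^{\mathcal N/k}\big].$$
Convexity of the logarithmic moment generating function gives
$$\log\mathbb Ee^{\mathcal N/k}\le\frac{\mathbb E[(\mathcal N/k)e^{\mathcal N/k}]}{\mathbb Ee^{\mathcal N/k}}\prec q\eta\ell^2s^{d-2}.$$
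Markov's inequality gives the required bound on $\mathcal N$, except with probability $e^{-\log^2n}$. Letting $\eta\downarrow0$ also shows that $\mathbf A$, and hence $S$, is almost surely invertible under the conditioning. ∎
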